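# A sharp dimension bound for the mistakes of the regularized leader

Claude

*Autonomous unpublished manuscript*

**Abstract** The greediest algorithm in the primal-dual framework of Shalev-Shwartz and Singer retrains a soft-margin support vector machine after every example. Its known mistake bound is a multiple of the competitor's hinge-loss, and this multiple grows without limit with the trade-off parameter $C$. We show that in $\mathbb R^n$ the asymptotic multiple is at most $n$ for every $C$, and that it tends to $n$ as $C$ grows. As $n$ grows it tends to the known multiple. On a bounded convex domain the upper bound needs no regularization at all. The same method shows that following the leader has asymptotic competitive ratio $n+1$ for bounded non-negative convex Lipschitz losses.

**Keywords** Online learning · Mistake bounds · Follow the leader · Support vector machines

## 1 Introduction

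A natural way to learn a linear classifier online is to retrain it whenever an example arrives. This rule goes back to Hannan (1957) and is known as following the leader. On separable data, retraining a maximal margin classifier satisfies the mistake bound of the Perceptron (Li and Long 2002). On arbitrary data, the number of mistakes is compared with the cumulative hinge-loss $L$ of a fixed competitor.

Shalev-Shwartz and Singer (2007) obtained such comparisons for a family of algorithms that increase a dual objective. The Perceptron changes one dual variable on each mistake and makes at most $L+O(\sqrt L+1)$ mistakes. Follow-the-Regularized-Leader (FoReL) reoptimizes all the variables. With the squared Euclidean norm as its complexity function, FoReL is the online soft-margin support vector machine (SVM). Their analysis bounds its mistakes by $\rho_C L+O(1)$, where

$$
\rho_C=\begin{cases}1/(1-C/2)&\text{if } C\le 1,\\ 2C&\text{if } C>1.\end{cases}
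$$

They suggest that larger dual increases should mean fewer mistakes in practice. Yet their guarantee for FoReL is weaker than the Perceptron's, and it disappears as the regularization is removed.

We ask what the true multiple is for long sequences with a fixed number $n$ of features. Denoting it by $\rho(n,C)$, we prove

$$
\rho(n,C)\le\min\{n,\rho_C\},\qquad \lim_{C\to\infty}\rho(n,C)=n,\qquad \lim_{n\to\infty}\rho(n,C)=\rho_C. \tag{1}
$$

Thus the dimension limits the harm done by weak regularization. Retraining can nevertheless make nearly $n$ times as many mistakes as the Perceptron on the same sequence.

The usual analyses show that a strongly convex objective keeps the leader from moving far. We let the leader jump, and study the convex set of near-leaders in which it does so. A loss that bends inside this set leaves a permanent bend in the objective, so such losses are rare. The remaining losses are nearly affine on the set, and a determinant controls their sum.

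Section 2 fixes the notation and Sect. 3 develops these two tools. Section 4 contains the upper bounds, including one for general convex losses. Section 5 constructs matching sequences. Earlier work is discussed in Sect. 6 and remaining questions in Sect. 7.

## 2 Problem setting

Norms are Euclidean, $B(c,r)$ is a closed ball, and $(a)_+=\max\{a,0\}$. The examples $(x_1,y_1),\dots,(x_m,y_m)$ have $x_t\in\mathbb R^n$, $\|x_t\|\le1$ and $y_t\in\{+1,-1\}$. Put

$$
z_t=y_tx_t,\qquad \phi_t(w)=1-\langle w,z_t\rangle,\qquad \ell_t(w)=(\phi_t(w))_+ .
$$

On trial $t$, FoReL predicts with a minimizer $w_t\in\Omega$ of

$$
\mathcal P_t(w)=F(w)+C\sum_{i<t}\ell_i(w).
$$

A trial is *erroneous* if $\langle w_t,z_t\rangle\le0$, and $M$ is the number of erroneous trials. Counting zero margins does not change the worst case, since one of the examples $(z_t,+1)$ and $(-z_t,-1)$ is then misclassified. We treat two settings.

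* **(S)** The online SVM: $\Omega=\mathbb R^n$ and $F(w)=\frac12\|w\|^2$.
* **(B)** A bounded domain: $\Omega\subseteq B(0,R)$ is compact and convex, $R\ge1$, and $F$ is continuous and convex with minimum zero. Ties are broken arbitrarily. The choice $F=0$ is allowed.

Write $p_t=\mathcal P_t(w_t)/C$. Then $0=p_1\le p_2\le\cdots$, and the benchmark is

$$
p=p_{m+1}=\min_{w\in\Omega}\Big(\frac{F(w)}C+\sum_{t=1}^m\ell_t(w)\Big).
$$

We define $\rho(n,C)$ as the infimum of all $\rho$ for which $M-\rho p$ is bounded above over all sequences in setting (S). Shalev-Shwartz and Singer (2007, Eq. (31) and Sect. 5.2) proved that $M\le\rho_C\,p$ in this setting.

The excess objective and the set of near-leaders are

$$
g_t(w)=\mathcal P_t(w)/C-p_t,\qquad W_t(h)=\{w\in\Omega:g_t(w)\le h\}.
$$

The function $g_t$ is convex, non-negative and zero at $w_t$. For $s\le t$,

$$
g_s(w)+\sum_{s\le i<t}\ell_i(w)=g_t(w)+p_t-p_s. \tag{2}
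$$

In setting (S), strong convexity and (2) give

$$
\|w-w_t\|^2\le 2Cg_t(w),\qquad \|w_t-w_s\|^2\le2C(p_t-p_s). \tag{3}
$$

We use two classical facts about a compact convex set $W\subset\mathbb R^n$ (see Schneider 2014). If $W$ contains no ball of radius $r$, then by John's theorem its width in some direction is at most $2nr$. If $c$ is the centroid of $W$ within its affine hull, then $c-(a-c)/n\in W$ for every $a\in W$.

## 3 Measuring progress on the set of near-leaders

### 3.1 Losses that are nearly linear

The first lemma applies to any non-negative losses. Its hypothesis allows an error that grows quickly away from the near-leaders.

**Lemma 1** *Let $\pi:\Omega\to\mathbb R^d$ be a map, let $\eta\ge0$ and $D>0$, and let $T\subseteq\{s,\dots,s'-1\}$. Suppose that each $t\in T$ has a vector $u_t$ such that $\|u_t\|,\|\pi(w_t)\|\le D$, the number $\tau_t=\langle u_t,\pi(w_t)\rangle$ lies in $[0,1]$, and*

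$$
|\langle u_t,\pi(w)\rangle|\le\ell_t(w)+\eta\, e^{g_t(w)/2}\qquad\text{for all }w\in\Omega. \tag{4}
$$

*Then*

$$
\sum_{t\in T}\tau_t\le d\,(p_{s'}-p_s+\eta|T|)+2d\log(1+D^2|T|).
$$

*Proof* We maintain a positive definite matrix $Q$, and write $Q(v)=\langle v,Qv\rangle$. The invariant at the start of trial $t$ is

$$
Q(\pi(w))\le e^{g_t(w)}\qquad\text{for all }w\in\{w_i:i\in T\}.
$$

Start with $Q=I/D^2$. Let $\Delta_t=p_{t+1}-p_t$. If $t\notin T$, multiplying $Q$ by $e^{-\Delta_t}$ preserves the invariant, by (2).

Now let $t\in T$, and abbreviate $u=u_t$, $\tau=\tau_t$ and $\bar w=\pi(w_t)$. The invariant gives $Q(\bar w)\le1$. The function $(e^y-1)/y$ is convex on $\mathbb R_+$, has value $1$ at zero, and has slopes $1/2$ and $1$ at zero and one. Its tangent $a+by$ at $\tau$ therefore has $a\in[0,1]$ and $b\in[1/2,1]$, and

$$
1+ay+by^2\le e^y\quad(y\ge0),\qquad\text{with equality at }y=\tau. \tag{5}
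$$

Define a new quadratic form by

$$
\begin{aligned}
\widetilde Q(v)&=Q(v)+a\langle u,v\rangle\langle v,Q\bar w\rangle+b\langle u,v\rangle^2\\
&=Q\big(v+\tfrac a2\langle u,v\rangle\bar w\big)+\big(b-\tfrac{a^2}4Q(\bar w)\big)\langle u,v\rangle^2 .
\end{aligned}
$$

It is positive semidefinite. The Cauchy–Schwarz inequality gives $\langle u,Q^{-1}u\rangle\ge\tau^2$. Hence the determinant formula for a rank-two update yields

$$
\frac{\det\widetilde Q}{\det Q}=\big(1+\tfrac{a\tau}2\big)^2+\big(b-\tfrac{a^2}4Q(\bar w)\big)\langle u,Q^{-1}u\rangle\ge1+a\tau+b\tau^2=e^\tau .
$$

For a point $w$ covered by the invariant, put $y=|\langle u,\pi(w)\rangle|e^{-g_t(w)/2}$. By (4), $y\le\ell_t(w)+\eta$. Cauchy–Schwarz and (5) give

$$
\widetilde Q(\pi(w))\le e^{g_t(w)}(1+ay+by^2)\le e^{g_t(w)+\ell_t(w)+\eta}.
$$

We may therefore replace $Q$ by $e^{-\Delta_t-\eta}\widetilde Q$.

Over the whole interval, $\log\det Q$ increases by at least $\sum_{t\in T}\tau_t-d(p_{s'}-p_s+\eta|T|)$. On the other hand, $\widetilde Q(v)^{1/2}\le Q(v)^{1/2}+|\langle u,v\rangle|$, so the final eigenvalues are at most $(1/D+D|T|)^2$. The increase is thus at most $2d\log(1+D^2|T|)$. □

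### 3.2 Losses that bend

For a convex function $f$, let

$$
J(f;a,b)=f(a)+f(b)-2f\big(\tfrac{a+b}2\big)\ge0.
$$

We call trial $t$ a *$(\delta,h)$-cut* if $J(\ell_t;a,b)\ge\delta$ for some *witnesses* $a,b\in W_t(h)$. For the hinge-loss,

$$
J(\ell_t;a,b)=\min\{\phi_t(a),-\phi_t(b)\}\qquad\text{when }\phi_t(a)\ge0\ge\phi_t(b). \tag{6}
$$

Since $J$ is additive in $f$ and $F$ is convex, all $a,b\in W_t(h)$ satisfy

$$
\sum_{i<t}J(\ell_i;a,b)\le J(g_t;a,b)\le2h. \tag{7}
$$

This prevents a cut from being repeated often.

**Lemma 2** *Let the losses be convex and $1$-Lipschitz, and let $0<\delta\le1\le R$. At most $(33R/\delta)^{2n}(1+4h/\delta)$ trials are $(\delta,h)$-cuts with witnesses in $B(0,R)$.*

*Proof* Partition the ball into at most $(33R/\delta)^n$ cells of diameter at most $\delta/8$. Group the cuts by the pair of cells containing their witnesses. Let $a,b$ be the witnesses of the last cut in a group. Since $J(\ell_i;\cdot,\cdot)$ is $2$-Lipschitz in each argument, every earlier member $i$ of the group has $J(\ell_i;a,b)\ge\delta/2$. By (7) there are at most $4h/\delta$ earlier members. □

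The weight vector of the SVM can keep entering new cells, so this count does not apply to it directly. Cuts are still rare.

**Lemma 3** *In setting (S), for all $\delta,h,\eta>0$ there is a constant $B=B(n,C,\delta,h,\eta)$ such that every sequence has at most $\eta p+B$ erroneous $(\delta,h)$-cuts.*

The proof, a recurrence argument, is deferred to the Appendix.

## 4 Analysis of the regularized leader

### 4.1 Mistake bounds

Affine functions on $\mathbb R^n$ form a space of dimension $n+1$, so a direct use of Lemma 1 would give the factor $n+1$. Two observations remove the extra unit. If the set of near-leaders is thin or far away, $n$ dimensions suffice to describe the loss on it. If it contains the same ball at two different times, the mistakes in between can be charged to the objective at the ratio one.

**Theorem 1** *For every $\varepsilon\in(0,1)$ and every sequence of examples,*

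$$
M\le(n+\varepsilon)\,p+B.
$$

*In setting (S), $B$ depends only on $n$, $C$ and $\varepsilon$. In setting (B), one can take $B=(2nR/\varepsilon)^{O(n)}$, independently of $F$ and $C$.*

*Proof* Put $\delta=\varepsilon/(20n^2)$ and $r=\delta^2/(8n^2)$. In setting (S), also put

$$
R=1+\sqrt n+\sqrt{2C}+2\sqrt{2Cn}/\delta .
$$

Call an erroneous trial *far* if $W_t(1)\not\subseteq B(0,R)$, which happens only in setting (S). Call any other erroneous trial *fat* if $W_t(1)$ contains a ball of radius $2r$, and *thin* otherwise.

*Step 1: thin and far trials.* Each thin trial has a unit vector $v_t$ with $|\langle v_t,w-w_t\rangle|\le4nr$ on $W_t(1)$. Some coordinate of $v_t$ has magnitude at least $1/\sqrt n$. Hence a uniformly random $q\in[-1,1]^n$ satisfies $|\langle v_t,q-w_t\rangle|<\delta/\sqrt n$ with probability at most $\delta$. Fix a point $q$ for which this happens on at most $\delta M$ thin trials, and discard those trials. Also discard the erroneous $(\delta,2/\delta)$-cuts, and let $N_1$ be their number.

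On a far trial, (3) gives $\|q-w_t\|\ge1+2\sqrt{2Cn}/\delta$. Here we take $v_t=(q-w_t)/\|q-w_t\|$. For every remaining thin or far trial, define

$$
\psi_t(w)=\frac{\langle v_t,w-w_t\rangle}{\langle v_t,q-w_t\rangle}.
$$

This function is zero at $w_t$ and one at $q$, and its gradient has norm at most $\sqrt n/\delta$. By the choices of $r$ and $R$, we have $|\psi_t|\le\delta/(2\sqrt n)$ on $W_t(1)$. The affine function $\phi_t-\phi_t(q)\psi_t$ vanishes at $q$, so we can define $u_t$ by

$$
\langle u_t,w-q\rangle=\frac{\phi_t(w)-\phi_t(q)\psi_t(w)}{\phi_t(w_t)}.
$$

Then $\langle u_t,w_t-q\rangle=1$. Since $\phi_t(w_t)\ge1$ and $|\phi_t(q)|\le2\sqrt n$, we also have $\|u_t\|\le1+2n/\delta$.

We next verify (4). The trial is not a cut, so (6) gives $\phi_t\ge-\delta$ on $W_t(2/\delta)$. Whenever $g_t(w)>h$, convexity places $w_t+h(w-w_t)/g_t(w)$ in $W_t(h)$. Using this with $h=2/\delta$ and with $h=1$, we obtain for all $w\in\Omega$

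$$
\frac{\phi_t(w)}{\phi_t(w_t)}\ge-\delta\max\{1,g_t(w)\},\qquad|\phi_t(q)\psi_t(w)|\le\delta\max\{1,g_t(w)\}.
$$

Moreover $\phi_t(w)/\phi_t(w_t)\le\ell_t(w)$, and $\max\{1,g\}\le e^{g/2}$ for $g\ge0$. Thus Lemma 1 applies to these trials with

$$
\pi(w)=w-q,\qquad d=n,\qquad\tau_t=1,\qquad\eta=2\delta,\qquad D=4n/\delta+\max_t\|w_t\|.
$$

*Step 2: grouping the fat trials.* Take an $r$-net in $B(0,R)$ of size $N_0\le(3R/r)^n$. Label each fat trial with a net point $c$ for which $B(c,r)\subseteq W_t(1)$. Put

$$
\Gamma=2+2R/r+2n\log(1+D^2M),\qquad H=N_0\Gamma/\delta .
$$

Scan the trials in order. On reaching a fat trial $s$, let $t\ge s$ be the last trial with the same label and with $p_t\le p_s+H$. Declare $\{s,\dots,t\}$ a *stretch*, and resume the scan at $t+1$. The starting values of $p_s$ for two stretches with the same label differ by more than $H$. There are therefore at most $N_0(p/H+1)$ stretches.

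*Step 3: mistakes within a stretch.* Fix a stretch $\{s,\dots,t\}$ with label $c$, and let $\Lambda=\sum_{s\le i<t}\ell_i$. By (2), on the ball $B(c,r)$ we have

$$
|\Lambda-(p_t-p_s)|\le1,\qquad g_i\le H+1\quad(s\le i\le t).
$$

Put $\kappa=r/R$ and $c'=(1-\kappa)c$, a point of this ball. Let $A$ count the indices $i\in\{s,\dots,t-1\}$ with $\phi_i(c)\ge0$. Each of them has $\ell_i(c')=(1-\kappa)\ell_i(c)+\kappa$, and the other indices have $\ell_i(c)=0$. Hence $\Lambda(c')\ge(1-\kappa)\Lambda(c)+\kappa A$, which gives

$$
A\le p_t-p_s+1+2R/r.
$$

Suppose instead that $i$ is erroneous and $\phi_i(c)<0$. Then $\|z_i\|\ge1/R$, so $\phi_i(c+rz_i/\|z_i\|)\le-\kappa$. By (6), this point and $w_i$ witness a $(\kappa,H+1)$-cut. Let $N_2$ count these cuts over all stretches. Their witnesses have norm at most $R$ in setting (B), and at most $R+\sqrt{2C(H+1)}$ in setting (S).

*Step 4: summation.* Every erroneous trial outside the stretches is thin or far. Apply Lemma 1 on each maximal interval outside the stretches, and Step 3 on each stretch, counting its last trial separately. The additive costs sum to at most $(N_0p/H+N_0+1)\Gamma$. Therefore

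$$
\big(1-(2n+1)\delta\big)M\le(n+\delta)p+(N_0+1)\Gamma+N_1+N_2. \tag{8}
$$

In setting (B), Lemma 2 bounds the last three terms by $(2nR/\delta)^{O(n)}\log(2+M)$, which is at most $\delta M+(2nR/\delta)^{O(n)}$.

In setting (S), constants may depend on $n$, $C$ and $\varepsilon$. Since $\|w_t\|\le\sqrt{2Cp}$, both $\Gamma$ and $H$ are $O(\log(2+p+M))$. Lemma 2 gives $N_2=O(\log^{n+1}(2+p+M))$, and Lemma 3 gives $N_1\le\delta p+O(1)$. The last three terms of (8) are thus at most $2\delta p+\delta M+O(1)$.

In both settings the claim follows from $(n+3\delta)/(1-(2n+2)\delta)\le n+\varepsilon$. □

The exponential additive term in setting (B) is unavoidable. Let $n\ge3$, $R\ge4$, $\Omega=B(0,R)$ and $F=0$. There are at least $(\sqrt R/2)^{n-2}$ unit vectors $v_t\in\mathbb R^{n-1}$ at mutual distances at least $2/\sqrt R$. To obtain them, lift a maximal separated subset of the unit ball of $\mathbb R^{n-2}$ to a hemisphere. Set

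$$
z_t=(1,-v_t)/\sqrt2,\qquad w_t=R\,(1,v_t)/\sqrt2 . \tag{9}
$$

Then $\langle w_t,z_s\rangle=R\|v_s-v_t\|^2/4$, so $\ell_s(w_t)$ is one for $s=t$ and zero otherwise. Each $w_t$ is a leader and every trial is erroneous. The competitor $(R,0)$ shows that $p=0$.

### 4.2 Loss bounds

Lemmas 1 and 2 do not use the form of the hinge-loss. They also let us measure the leader and its competitor by the same loss.

**Theorem 2** *In setting (B), replace the hinge-losses by arbitrary convex $1$-Lipschitz functions $\ell_t:\Omega\to[0,1]$. Then, for $m\ge2$,*

$$
\sum_{t=1}^m\ell_t(w_t)\le(n+1)\,p+O\big(m^{1-1/(2n+2)}\log m\big),
$$

*where the implied constant depends only on $n$ and $R$.*

*Proof* Put $\delta=m^{-1/(2n+2)}$ and $h=2\log(2R/\delta)$. Consider a trial that is not a $(\delta,h)$-cut. Let $c$ be the centroid of $W_t(h)$, and let $\phi\le\ell_t$ be a $1$-Lipschitz affine function with $\phi(c)=\ell_t(c)$. Write $f=\ell_t-\phi\ge0$.

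For $a\in W_t(h)$, the point $b=c-(a-c)/n$ also lies in $W_t(h)$. On the segment $[a,b]$, the gap between $f$ and its chord is concave and non-negative. It is therefore at most twice its value at the midpoint, hence at most $\delta$. Evaluating the gap at $c=(a+nb)/(n+1)$ gives $f(a)\le(n+1)\delta$.

Thus $-\phi\le(n+1)\delta$ on $W_t(h)$. Elsewhere in $\Omega$ we have $-\phi\le2R=\delta e^{h/2}$. Writing $\phi(w)=\langle u_t,\pi(w)\rangle$ with $\pi(w)=(1,w)$, we obtain (4) with $\eta=(n+1)\delta$.

Apply Lemma 1, with $d=n+1$ and $D=R+2$, to those trials that are not cuts and have $\phi(w_t)\ge0$. Every trial that is not a cut has $\ell_t(w_t)\le(\phi(w_t))_++(n+1)\delta$. Each cut costs at most one. By Lemma 2, the total loss is at most

$$
(n+1)p+(n+1)(n+2)\delta m+2(n+1)\log(1+D^2m)+(33R/\delta)^{2n}(1+4h/\delta).
$$

Substituting $\delta$ and $h$ completes the proof. □

The factor $n+1$ cannot be lowered in general, by the standard example with $n+1$ experts. Let $F=0$, and let $\Omega$ be a simplex whose barycentric coordinates are $1$-Lipschitz. Choose each leader at a vertex and present that vertex's coordinate as the loss. The total loss is $m$, while the center of the simplex suffers $m/(n+1)$.

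## 5 Constructing hard sequences for the online SVM

To bring the experts example to the SVM, we keep the leader in a simplex that lies in a hyperplane away from the origin. The examples on which it errs push it outward, so it can be held there only for a limited time. We therefore work in phases at increasing distances from the origin. Once the leader has moved on, the mistakes of earlier phases no longer contribute to its objective.

Below, $\mathbf 1$ is the all-ones vector and $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$.

**Lemma 4** *Let $k\ge2$ and $0<\theta\le\beta<1$. Let $A_1,\dots,A_K$ be $k\times(n-1)$ matrices with*

$$
A_jA_j^\top=a_j^2\,(I-\mathbf 1\mathbf 1^\top/k),\qquad0<a_j^2<k/(k-1).
$$

*Put $c_j=Ca_j^2$, and let $\Xi_j$ be the set of cyclic shifts of the vector $\big((1-c_jd/k)_+\big)_{d=0}^{k-1}$. Suppose that for every $j$ and every $\xi\in\Xi_j$:*

*(i) the entries of $\xi$ have mean $1-\beta$;*

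*(ii) for every $j'<j$, the entries of $A_{j'}A_j^\top\xi/a_j^2$ are at most $\beta/\theta-1$.*

*Then $\rho(n,C)\ge1+\theta+\dots+\theta^{K-1}$.*

*Proof* Split $\mathbb R^n$ as $\mathbb R\times\mathbb R^{n-1}$. Let $U_j=U\theta^{-j}$, where $U\ge1$ is large enough that the vectors

$$
z^{j,i}=(\beta/U_j,\,-A_j^\top e_i)
$$

have norm at most one. The intended leaders of phase $j$ are the points

$$
w^{j,\xi}=(U_j,\,A_j^\top\xi/a_j^2),\qquad\xi\in\Xi_j.
$$

By (i), $1-\langle w^{j,\xi},z^{j,i}\rangle=\xi_i$. By (ii), every $z^{j',i}$ with $j'<j$ has margin at least one at $w^{j,\xi}$.

Let $N$ be a large integer and $\sigma=(1/k,2/k,\dots,1)$. The sequence $(z_t)$ begins with $N$ copies of $(-1,0)$. Phase $j=1,\dots,K$ then has three parts.

1. Present $\lceil U_j^2/C+NU_j\rceil$ copies of $(1/U_j,0)$.
2. Present vectors $(0,\zeta)$ until the sum of all such $\zeta$, including those of earlier phases, equals $-A_j^\top\sigma$. Take them in the unit ball, and short enough to have positive loss at all intended leaders of all phases. Their number does not depend on $N$.
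3. Present $z^{j,1},\dots,z^{j,k}$ cyclically for $\lfloor NU_j/\beta\rfloor$ trials.

Consider a trial of part 3 after the first full cycle, and suppose that $z^{j,i^*}$ is about to be presented. Let $m_i\ge1$ be the number of earlier presentations of $z^{j,i}$. Put

$$
d_i=(i-i^*)\bmod k,\qquad\xi_i=(1-c_jd_i/k)_+ .
$$

We show that the leader is $w^{j,\xi}$ by exhibiting a zero subgradient of $\mathcal P_t/C$ there.

Give the copies of $z^{j,i}$ the total multiplier

$$
\alpha_i=m_i-(d_i/k-1/c_j)_+ .
$$

This is admissible: it lies in $[0,m_i]$ and equals $m_i$ when $\xi_i>0$, while the margin is exactly one when $\xi_i=0$. The copies of $(1/U_j,0)$ also have margin one. Give them the total multiplier

$$
\alpha_0=U_j^2/C+NU_j-\beta\sum_{i=1}^k\alpha_i,
$$

which is admissible by the lengths of parts 1 and 3. Each initial example and each example of a part 2 has multiplier one. The remaining examples have zero loss and receive multiplier zero.

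The first coordinate of this subgradient vanishes by the choice of $\alpha_0$. With $\alpha=(\alpha_1,\dots,\alpha_k)$, its other coordinates are $A_j^\top(\xi/c_j+\sigma+\alpha)$. We have

$$
\xi_i/c_j+\sigma_i+\alpha_i=1/c_j+m_i+(i-d_i)/k.
$$

The right-hand side does not depend on $i$, because the indices below $i^*$ have been presented once more than the others. Since $A_j^\top\mathbf 1=0$, the subgradient is zero. Strict convexity identifies the leader, and $\xi_{i^*}=1$ shows that the trial is erroneous.

As $N\to\infty$, it follows that $M\ge(N/\beta)\sum_jU_j-O(1)$. The competitor $u=(U_K/\beta,0)$ has zero loss on parts 1 and 3 of every phase, so $p\le N(1+U_K/\beta)+O(1)$. Thus $\rho(n,C)\ge\sum_jU_j/(\beta+U_K)$. Now let $U\to\infty$. □

In the following examples, $A$ is a $k\times(k-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$.

*Example 1* (Weak regularization) Let $k=n\ge2$ and $\beta=1-1/n$. Fix $K$ and $\theta\in(0,\beta)$, and put $\kappa=\min\{1,\beta/\theta-1\}$. Take $a_j=\kappa^{K-j}$ and $A_j=a_jA$. If $C\ge n/a_1^2$, each $\Xi_j$ is the standard basis, so (i) holds. The entries in (ii) are at most $a_{j'}/a_j\le\kappa$. Letting $K\to\infty$ and $\theta\to\beta$ gives

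$$
\liminf_{C\to\infty}\rho(n,C)\ge\frac1{1-\beta}=n.
$$

*Example 2* (High dimension) Fix $C$ and let $n\ge1+K(k-1)$. Let the matrices $A_j$ act as $A$ on disjoint blocks of coordinates, so that $a_j=1$. Condition (ii) holds with $\theta=\beta$, and (i) determines $\beta$ through

$$
1-\beta=\frac1k\sum_{d=0}^{k-1}(1-Cd/k)_+\ \xrightarrow[k\to\infty]{}\ \int_0^1(1-Cx)_+\,dx=\frac1{\rho_C}.
$$

Taking $k$ and $K$ large gives $\liminf_{n\to\infty}\rho(n,C)\ge\rho_C$.

*Example 3* (The plane) Let $n=k=2$ and $A_j=aA$ with $0<a^2<2$. Condition (i) gives $\beta=\frac12\min\{1,Ca^2/2\}$. The entries in (ii) are at most $\beta$, so we may take $\theta=\beta/(1+\beta)$. Letting $K\to\infty$ and $a^2\to2$ gives

$$
\rho(2,C)\ge1+\tfrac12\min\{C,1\}.
$$

Even in the plane, no fixed value of $C$ attains the Perceptron's ratio of one.

**Theorem 3** *The mistake ratio of the online SVM satisfies all three statements in (1).*

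*Proof* The inequality combines Theorem 1 with $M\le\rho_Cp$. The limits follow from Examples 1 and 2, except for the first limit when $n=1$. In that case, an adversary can make every trial erroneous, while the zero competitor gives $p\le m$. Hence $\rho(1,C)=1$. □

The competitor $u$ in Lemma 4 does not depend on $N$. On these sequences the Perceptron therefore makes at most $(1+o(1))\sum_t\ell_t(u)$ mistakes (Shalev-Shwartz and Singer 2007, Theorem 2). In Example 1, FoReL makes nearly $n$ times as many. Restricting $\Omega$ to a ball that contains $u$ and the intended leaders preserves the argument, so the factor $n$ is optimal in setting (B) as well.

## 6 Relation to earlier analyses

The closest work is Shalev-Shwartz and Singer (2007), from which we take the algorithm, the benchmark, and the use of the optimal objective value to measure progress. Their proof guarantees a fixed increase on each erroneous trial. Ours is amortized, and also uses increases on other trials. Example 2 shows that their constant is the best possible one that ignores the dimension, even for long sequences and a fixed competitor. Later refinements include the bounds of Orabona et al. (2015) for Passive-Aggressive updates and those of Ho-Nguyen et al. (2025) for online large-margin classifiers. Neither treats soft-margin retraining on non-separable sequences.

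It is well known that following the leader can have linear regret. Additive guarantees have been obtained by perturbing the objective (Kalai and Vempala 2005), by counting changes of leader (de Rooij et al. 2014), and by using curvature of the domain (Huang et al. 2017). For finitely many experts, it is folklore that the competitive ratio is the number of experts.

Two ingredients of Lemma 1 have clear predecessors. The first is a static inequality: non-negative affine functions that sum to one on an $n$-dimensional convex body have maxima that sum to at most $n+1$ (see Matsumoto and Kimura 2018). This is a bound on total sensitivity in the sense of Langberg and Schulman (2010). The second is the log-determinant potential, used for the second-order Perceptron (Cesa-Bianchi et al. 2005) and for online Lewis weights (Woodruff and Yasuda 2023). The update based on (5) is what preserves the exact coefficient $d$.

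No such static inequality holds for the hinge-loss. Munteanu et al. (2018) met the same obstacle for the logistic loss. Indeed, (9) embeds arbitrarily many experts in $\mathbb R^3$ as $R$ grows, and a leader confined to those points would have a ratio equal to their number. The factor $n$ arises because the leader may also use their convex combinations, which enters the proof through (7).

The passage to a stationary process in the Appendix follows the correspondence principle of Furstenberg (1977). Lemma 5 is a coboundary criterion in the spirit of Schmidt (1977), and the last step of its proof is standard in that theory.

## 7 Discussion

We have determined the worst mistake ratio of the online SVM over $C$ for each dimension, and over the dimension for each $C$. We have not determined $\rho(n,C)$ for every pair. Example 1 uses a value of $C$ that is at least exponential in $n$, and we do not know whether a polynomial value can give a ratio proportional to $n$.

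The additive term of Theorem 1 is explicit on bounded domains. For the unconstrained SVM it comes from a compactness argument, and we have no estimate for it. It would also be interesting to find the ratio of the intermediate algorithms that reoptimize only the last few dual variables. These do not follow an exact leader, so our argument does not apply to them.

## Appendix: Proof of Lemma 3

We first show that a stationary version of the leader cannot wander in any direction that the examples detect.

**Lemma 5** *Let $(X_k)_{k\in\mathbb Z}$ be stationary and ergodic. Suppose that $X_k$ includes a vector $z_k\in\mathbb R^n$ of norm at most one, and the increments $w_{k+1}-w_k\in\mathbb R^n$ and $\Delta_k=p_{k+1}-p_k\ge0$ of two sequences with $w_0=0$ and $p_0=0$. Assume that $\mathbb E\Delta_0<\infty$ and that almost surely, for all $j<k$,*

$$
\|w_k-w_j\|^2\le2C(p_k-p_j),\qquad\sum_{j\le i<k}\big(\langle z_i,w_i-w_k\rangle\big)_+\le p_k-p_j. \tag{10}
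$$

*Then there is a sequence $(v_k)$, jointly stationary with $(X_k)$, such that almost surely $\langle z_i,w_k-w_j\rangle=\langle z_i,v_k-v_j\rangle$ for all $i,j,k$.*

*Proof* Let $E$ be the linear span of the support of $z_0$. We may assume $E\ne\{0\}$. Choose a basis of $E$ from this support, and let $e$ be a combination of the basis vectors with strictly positive coefficients. Such vectors $e$ span $E$. It therefore suffices to show that $S_k=\langle e,w_k\rangle$ satisfies $S_k-S_j=s_k-s_j$, where $s_k$ is a fixed measurable function of the process shifted by $k$.

By (10) and the ergodic theorem,

$$
\|w_k\|=O(\sqrt{|k|})\qquad\text{almost surely}. \tag{11}
$$

*Step 1: an averaged inequality.* For an integer $B$, call $i$ *regular* if

$$
e=\sum_{l=0}^Bc_lz_{i+l}\ \text{ for some }c_l\in[0,B],\qquad\text{and}\qquad\max_{0\le l\le B}\|w_{i+l}-w_i\|\le B.
$$

By ergodicity, the vectors $z_0,z_1,\dots$ come arbitrarily close to each basis vector. The vector $e$ remains a positive combination after a small perturbation of the basis within $E$. Together with (11), this lets us fix $B$ so that an index is regular with probability at least $3/4$.

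Let $i<k$ be regular. If $k\le i+B$, then $S_i-S_k\le B\|e\|$. Otherwise,

$$
S_i-S_k\le B\sum_{l=0}^B\Big(B+\big(\langle z_{i+l},w_{i+l}-w_k\rangle\big)_+\Big).
$$

By (10), there is thus a constant $B'$, depending only on $B$ and $e$, such that every set $A$ of regular indices in $[j,k)$ satisfies

$$
\sum_{i\in A}(S_i-S_k)\le B'\,(|A|+p_k-p_j). \tag{12}
$$

*Step 2: the past of $S$ is bounded below.* The event $\inf_{i\le0}S_i=-\infty$ is shift invariant. Suppose that it has probability one. Fix $K>2\mathbb E\Delta_0$. For a large enough $N$, with probability at least $3/4$ an index $i$ has some $i'\in[i-N,i)$ with

$$
S_{i'}\le S_i-B'(1+K)-1.
$$

Call $i$ *good* if it is regular and has this property. The variables $Y_i=\mathbf 1\{i\text{ is good}\}-\Delta_i/K$ have positive mean, so their partial sums tend to infinity. Call $j$ an *anchor* if $\sum_{j\le i<k}Y_i>0$ for all $k>j$. The last index $j\ge0$ minimizing $\sum_{0\le i<j}Y_i$ is an anchor. Anchors therefore have positive probability, and by ergodicity they have positive density in both directions.

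Given any $k$, let $j$ be the last anchor before $k$, and let $A$ be the set of good indices in $[j,k)$. Then $|A|>(p_k-p_j)/K$. By (12), some $i\in A$ has $S_i\le S_k+B'(1+K)$. Since $i$ is good, some $k'\in[j-N,k)$ has $S_{k'}\le S_k-1$. The interval $[k',k)$ contains at most $N+1$ anchors.

Iterating from zero gives $0>k_1>k_2>\cdots$ with $S_{k_l}\le-l$ and at most $(N+1)l$ anchors in $[k_l,0)$. Positive density implies $|k_l|=O(l)$, which contradicts (11). Hence $\inf_{i\le0}S_i$ is almost surely finite.

*Step 3: conclusion.* Put $\mu_k=\inf_{i\le k}S_i$ and $s_k=S_k-\mu_k$. The sequence $(s_k)$ is finite and stationary. The sequence $(\mu_k)$ has stationary non-positive increments, and $\mu_k/k\to0$ in probability by (11). By the ergodic theorem these increments have mean zero, so they vanish. Thus $S_k-S_j=s_k-s_j$. □

*Proof of Lemma 3* If the lemma fails, there are runs with $N\to\infty$ erroneous $(\delta,h)$-cuts and $p\le N/\eta$. In each run, keep only these trials, renumber them $1,\dots,N$, and let $a_k,b_k$ be their witnesses.

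Both inequalities in (10) hold for the renumbered trials. The first is (3). The second follows from (2) at $w=w_k$, because $\phi_i(w_i)\ge1$ and

$$
\ell_i(w)=\big(\phi_i(w_i)+\langle z_i,w_i-w\rangle\big)_+ . \tag{13}
$$

The definition of a cut and (7) give, for all $j<k$,

$$
J(\ell_k;a_k,b_k)\ge\delta,\qquad\sum_{j\le i<k}J(\ell_i;a_k,b_k)\le2h. \tag{14}
$$

For $1\le k<N$, form the record

$$
X_k=\big(z_k,\ \phi_k(w_k),\ a_k-w_k,\ b_k-w_k,\ w_{k+1}-w_k,\ p_{k+1}-p_k\big).
$$

By (3), the witnesses lie within $\sqrt{2Ch}$ of $w_k$. Since $\phi_k$ is negative at one of them, $\phi_k(w_k)\le\sqrt{2Ch}$. Thus the first four entries are uniformly bounded. The last entry has average at most $2/\eta$, and it controls the fifth through (3).

Pad the records with zeros, and shift them by a uniformly random index in $\{1,\dots,N-1\}$. The resulting laws are tight in the product topology. A subsequence converges weakly to a stationary process, and $\mathbb E\Delta_0<\infty$ by Fatou's lemma. By (13), each inequality in (10) and (14) is a closed condition on finitely many records. Each holds with probability tending to one, so all of them hold almost surely in the limit. Pass to an ergodic component on which they hold and on which $\mathbb E\Delta_0<\infty$.

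Let $(v_k)$ be given by Lemma 5. For every vector $a$, (13) becomes

$$
\ell_i(w_0+a)=\big(\phi_i(w_i)+\langle z_i,v_i-v_0-a\rangle\big)_+ .
$$

By Poincaré recurrence, the stationary triple $(z_i,\phi_i(w_i),v_i)$ almost surely returns to every neighborhood of its value at zero for infinitely many $i<0$. By continuity, $J(\ell_i;a_0,b_0)\ge\delta/2$ for infinitely many $i<0$. This contradicts the second inequality in (14). □
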